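# A Single Non-stopping Flying Carrier Can Hold a Hook-Suspended Load Exactly at Rest with Two Suitably Chosen Cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that one aircraft that never stops can keep a suspended load exactly still. We consider a load hanging from a hook in still air, and inextensible cables with mass and quadratic cross-flow drag. The load weight, the type of main cable, and the radius, speed and height of a level circle above the load are arbitrary. We prove that there are a second uniform cable, and lengths for both, with which a single carrier flying that circle holds the load at rest. No single cable with tension bounded away from zero can do this, nor can any massless and drag-free rig. We then prove stability for a different, explicit rig made of ideal springs and two passive beads, when the height exceeds $6g/(5\omega^2)$, with $\omega$ the turn rate. With this rig, a carrier that controls its acceleration and starts near the nominal motion makes the load track any sufficiently slow trajectory in weak known wind, while flying at nearly constant speed and turn rate.

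## I. Introduction

Fixed-wing aircraft lift weight efficiently but cannot hover, whereas delivery and assembly require a load that stays still. Gabellieri and Franchi [1] asked how many non-stopping carriers are needed to reconcile the two. With one massless cable per carrier and distinct attachment points, they showed that one or two fail and that three succeed at non-degenerate attitudes. Later work treats any $n\ge3$ [2], the geometry of the admissible forces [3], and feedback control [4]. With winches, two carriers suffice and one still does not [5]. Two aircraft can also hold a load that hangs from a single point [6].

The single-aircraft problem is much older. When an airplane circles with a long cable, the lower end can settle on a small orbit. Its equilibria and stability, and the minimization of the orbit, have been studied for decades [7]–[9], as has the related rotating chain [10], [11]. The orbit can be made small, but it does not vanish. A recent system adds an active positioning device to the payload [12]. We know of no earlier result in which one non-stopping aircraft holds a passive load exactly at rest.

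This work obtains such a result by joining two ideas. From [1] we take internal forces, which can vary without disturbing the load. They require two cables, but both cables may end on the same aircraft. From the towed-cable literature we take the cables' inertia and drag, which allow two cables to leave the hook in opposite horizontal directions and meet again at the carrier. The cancellation is related to the classical vibration absorber [13] and to the two-path interference of the Herschel–Quincke tube. Here it is obtained for the nonlinear cable equations with drag, at arbitrary amplitude.

We prove the following for a load that hangs from one hook, which is also the setting of the one-carrier impossibility results in [1], [5].

1. In still air, one carrier fails with any massless, drag-free rig. It also fails with any single heavy cable whose tension is bounded away from zero (Facts 1 and 2).
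2. In still air, one carrier succeeds with two cables subject to gravity and cross-flow drag. The load, the type of main cable and the level circle are arbitrary. The second cable and the two lengths are chosen to match them (Theorem 1).
3. For an explicit spring-and-bead rig and a height above $6g/(5\omega^2)$, the circling motion is an exponentially stable limit cycle of the dynamics that keep the load still. This gives local tracking of slow trajectories in weak known wind (Theorem 2). If the radius is small enough relative to the height, the load is also locally stable without feedback (Proposition 7).

Sec. II gives the model and Sec. III the analysis. Sec. IV sizes an example, and Sec. V discusses what remains open.

## II. Problem Statement

### A. Mathematical background

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with $\mathbf e_3=(0,1)$ pointing upward. The load has mass $m$ and weight $W=mg$. It hangs from a swivel hook at the origin, with its center of mass below the hook. It remains in static equilibrium when the hook is at rest and the cable forces on the hook add up to $W\mathbf e_3$. The carrier is a point $\mathbf p_R(t)$ that follows an assigned trajectory.

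A cable of *type* $(\rho,k)$ and length $L$ is a perfectly flexible inextensible curve $\mathbf p(s,t)$. Here $\rho>0$ is the mass per unit length, $k\geq0$ is the drag coefficient, and $s\in[0,L]$ is arc length from the hook. Let $\mathbf q=\mathbf p_s$ be the unit tangent, $T>0$ the tension, and $\mathbf f=T\mathbf q$. In still air,

$$
\rho\,\mathbf p_{tt}=\mathbf f_s-\rho g\,\mathbf e_3-k|\mathbf v_n|\mathbf v_n,\qquad \mathbf v_n=\mathbf p_t-(\mathbf p_t\cdot\mathbf q)\mathbf q. \tag{1}
$$

This is the usual cross-flow drag law. Skin friction and contact between cables are not modeled. The cable applies the force $\mathbf f(0,t)$ to the hook, and $\mathbf p(L,t)=\mathbf p_R(t)$.

### B. Holding the load with one non-stop flight

**Problem 1.** Find a passive rig between the hook and one carrier, and a motion for $t\ge0$, such that the load is in static equilibrium, $\mathbf p_R$ is bounded and $C^1$, and $|\dot{\mathbf p}_R|\ge\underline v>0$.

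We will solve it with the motion best suited to a fixed-wing aircraft, the steady level turn

$$
\mathbf p_R(t)=(Re^{i\omega t},H),\qquad R,\omega,H>0. \tag{2}
$$

Throughout, $\Lambda=g/\omega^2$.

## III. Single-Carrier Flight Analysis

### A. Ideal rigs and the 1-cable case

The argument of [1], [5] applies to every ideal rig, whatever knots, pulleys or springs it contains.

**Fact 1.** *Problem 1 has no solution if the rig has neither mass nor drag.*

*Proof.* Force balance on the rig shows that the carrier pulls with $W\mathbf e_3$. Moment balance about the hook gives $\mathbf p_R\times\mathbf e_3=0$. A $C^1$ motion on a line with speed at least $\underline v$ is unbounded. ∎

Mass and drag do not help a single cable. This reflects the flatness of towed cables and heavy chains [14], [15]. We give a direct proof for (1).

**Fact 2.** *Suppose that one cable, with $\mathbf p\in C^2$, $T\in C^1$ and $T\ge\underline T>0$, holds the load in static equilibrium for all $t\ge0$. Then $\mathbf p_R(t)=L\mathbf e_3$ for all $t\ge L\sqrt{\rho/\underline T}$.*

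*Proof.* The horizontal part $\xi$ of $\mathbf p$ satisfies

$$
\rho\xi_{tt}=(T\xi_s)_s-k|\mathbf v_n|\big(\xi_t-(\mathbf p_t\cdot\mathbf q)\xi_s\big),
$$

with $\xi_t=\xi_s=0$ at $s=0$. Put $\kappa=\sqrt{\rho/\underline T}$, fix $t_1>2\kappa L$, and define

$$
\mathcal E=\tfrac12\big(\rho|\xi_t|^2+T|\xi_s|^2\big),\qquad E(s)=\int_{\kappa s}^{t_1-\kappa s}\mathcal E\,dt .
$$

On $[0,L]\times[0,t_1]$ the equation gives $\mathcal E_s\le\rho(\xi_t\cdot\xi_s)_t+C\mathcal E$ for some $C$. Since $\rho|\xi_t\cdot\xi_s|\le\kappa\mathcal E$, the boundary terms in $E'$ are nonpositive. Thus $E'\le CE$ and $E(0)=0$, so $E\equiv0$. As $t_1$ is arbitrary, $\xi_s=0$ on the whole cable for $t\ge\kappa L$. By continuity in $s$, $\mathbf q=\mathbf e_3$ there. ∎

### B. The 2-cable case

We look for cables that rotate rigidly, $\mathbf p=(e^{i\omega t}x(s),z(s))$. In the rotating frame, set

$$
\mathbf G=(-\omega^2x,g),\qquad \mathbf v=(i\omega x,0),\qquad \mathbf v_n=\mathbf v-(\mathbf v\cdot\mathbf q)\mathbf q .
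$$

Equation (1) becomes the initial value problem

$$
\begin{gathered}
(x',z')=\mathbf q=\mathbf f/|\mathbf f|,\qquad \mathbf f'=\rho\mathbf G+k|\mathbf v_n|\mathbf v_n,\\
x(0)=0,\qquad z(0)=0,\qquad \mathbf f(0)=(h,a),
\end{gathered}\tag{3}
$$

where $h\ge0$ and $a>0$. Its right-hand side is $C^1$ wherever $\mathbf f\neq0$.

The plan is to solve (3) for two cables with the same $h$ and with vertical forces that add up to $W$. Turning one solution by $\pi$ about the vertical axis then balances the hook. The upper ends meet if both cables have radius $R$ at height $H$ and one winds half a turn more than the other.

Write $r=|x|$, $T=|\mathbf f|$ and $T_0=T(0)$. Where $r>0$, let $q_r,q_\varphi,q_z$ be the cylindrical components of $\mathbf q$, and let $n=(1-q_\varphi^2)^{1/2}$, so that $|\mathbf v_n|=\omega rn$. Define

$$
M=\mathbf f\cdot\mathbf v/\omega=rTq_\varphi,\qquad \beta=k|\mathbf v_n|\,(\mathbf v\cdot\mathbf q).
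$$

The quantity $M$ is the torque that the cable transmits about the axis. Taking the products of $\mathbf f'$ with $\mathbf q$, $\mathbf v$ and $\mathbf e_3$, and using $\mathbf f\cdot\mathbf v'=0$, gives

$$
T=T_0+\rho\big(gz-\tfrac12\omega^2r^2\big),\qquad M'=k\omega^2r^3n^3,\qquad f_z'=\rho g-\beta q_z. \tag{4}
$$

Since $M(0)=0$, the quantities $M$, $q_\varphi$ and $\beta$ are nonnegative.

**Proposition 1.** *Let $\rho,a>0$ and $k,h\ge0$. The solution of (3) exists for all $s\geq0$, with $T>0$ and $q_z>0$. It reaches $z=H$ at a unique $s=L$, which depends continuously on $(h,a,\rho,k)$. On $[0,L]$,*

$$
T\le\overline T:=T_0+\rho gH,\qquad f_z^2\le a^2+2\rho gH\overline T. \tag{5}
$$

*Proof.* The linear equation $f_z'=\rho g-(\beta/T)f_z$ gives $f_z>0$. Since $r\le s$, $\mathbf f'$ is bounded on bounded intervals. Hence the solution can end at a finite $s_*$ only if $T\to0$ there.

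Suppose this happens, and put $b=\mathbf G\cdot\mathbf q$. Then $T'=\rho b$ and

$$
Tb'=\rho(|\mathbf G|^2-b^2)-\beta b-\omega^2T|x'|^2 .
$$

Because $q_z>0$, we have $b\ge-\omega^2r$. Therefore $b\le0$ implies $|\mathbf G|^2-b^2\ge g^2$, and near $s_*$ it implies $b'\ge\rho g^2/(2T)$. The function $T$ is Lipschitz and tends to zero, so $\int^{s_*}ds/T=\infty$. Hence $b$ becomes positive before $s_*$ and stays positive. Then $T$ increases near $s_*$, a contradiction.

If $z<H$ for all $s$, the first identity in (4) bounds $T$ and $r$, and therefore $\beta$. The third then gives $f_z\ge\rho gs-H\sup\beta\to\infty$, contradicting $f_z\le T$. So $L$ exists. It is unique and continuous in the data because $z'>0$. Finally, (5) follows from (4) and $(f_z^2)'\le2\rho gTz'$. ∎

We write $r_H=r(L)$. If $h,k>0$, then $r>0$ and $n>0$ for small $s>0$. By (4), $M>0$ for all $s>0$, so the cable never returns to the axis. Thus

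$$
x=re^{i\varphi},\qquad \varphi(0^+)=0,\qquad \varphi'=q_\varphi/r>0 .
$$

We call $\varphi_H=\varphi(L)$ the *winding* of the cable. It is continuous in the data, because $\varphi$ is the continuous argument of $x(s)/s$, which is nonzero and jointly continuous down to $s=0$.

We will also use (3) with $\rho=0$ as a limit. In that case $T\equiv T_0$, the solution is global, and $q_z>0$. Continuous dependence on bounded intervals still holds, but the height $H$ need not be reached.

The next result allows the main cable to reach any radius.

**Proposition 2.** *Fix $\rho,k,a>0$. Then $r_H=0$ for $h=0$, and $r_H>R$ for all large $h$.*

*Proof.* For $h=0$ the cable is vertical. Suppose that $r_H\le R$ along a sequence $h\to\infty$. Since $M$ increases, $M\le R\overline T$ on $[0,L]$.

Put $r_*=(T_0/(2\rho\omega^2))^{1/2}$, and consider the points of $[0,L]$ where $4R\le r\le r_*$. For large $h$, (4) gives $T\ge3T_0/4\ge\overline T/2$ at these points. Hence $q_\varphi=M/(rT)\le1/2$, and $q_z=O(h^{-1/2})$ by (5). In particular, $q_r\ne0$ and $n\ge1/2$ there.

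On $[0,5R]$, $\mathbf f'$ is bounded independently of $h$, so the cable converges in $C^1$ to a horizontal segment. It therefore reaches $r=4R$ before $s=L$, with $q_r>0$. The radius then keeps increasing up to $r_*$, and must get there before $s=L$ because $r_H\le R$. By (4),

$$
R\overline T\ge M(L)\ge\frac{k\omega^2}{8}\int_{4R}^{r_*}r^3\,dr .
$$

The left side grows like $h$ and the right side like $h^2$, a contradiction. ∎

For the second cable the force at the hook is prescribed, and we vary the type. In Propositions 3–5, $h,a>0$ are fixed, and $r_H,\varphi_H$ are functions of $(\rho,k)\in(0,\infty)^2$.

**Proposition 3.** *The following limits hold.*

*(a) As $(\rho,k)\to(0,0)$, $r_H\to hH/a$ and $\varphi_H\to0$.*

*(b) For every $C>0$, $r_H\to0$ as $\rho\to\infty$, uniformly for $k\le C\rho$.*

*(c) Suppose $(\rho_j,k_j)\to(\rho,0)$ with $\rho>0$, and $r_H\ge R$ along the sequence. Then $\varphi_H\to N\pi$ for an integer $0\le N\le H/\Lambda$.*

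*Proof.* (a) The limiting solution is a straight line that crosses $z=H$ transversally.

(b) Choose $r_0>0$ with $C\omega^2r_0^2\le g/2$, and put $C_1=\omega^2(1+Cr_0)$. As long as $r\le r_0$, we have $T\ge f_z\ge a+\rho gs/2$, and the horizontal part of $\mathbf f'$ has norm at most $\rho C_1r$. The function $X(s)=\int_0^s|x'|\ge r(s)$ therefore satisfies

$$
X'\le\frac{h+\rho C_1sX}{a+\rho gs/2}\le\frac{h}{a+\rho gs/2}+\frac{2C_1}{g}X .
$$

For $s\le2H$, Gronwall's inequality gives

$$
X\le e^{4C_1H/g}\,\frac{2h}{\rho g}\log\Big(1+\frac{\rho gH}{a}\Big),
$$

which tends to zero. For large $\rho$, the condition $r\le r_0$ thus persists on $[0,2H]$, and $z(2H)\ge2H-X(2H)>H$. Hence $L<2H$ and $r_H\le X(2H)\to0$.

(c) In the limit, $x$ is real and solves $(Tx')'=-\rho\omega^2x$. Its zeros are simple, and $x(L)\neq0$. Let $N$ be the number of its zeros in $(0,L)$.

By $C^1$ convergence, $\operatorname{Re}x_j$ has exactly $N$ zeros in $(0,L_j]$ for large $j$. Since $\varphi$ increases from zero, $|\varphi_H-N\pi|\le\pi/2$. The endpoint $x_j(L_j)$ tends to a nonzero real number, so $\varphi_H\to N\pi$.

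To bound $N$, take two consecutive zeros of the limit, counting $s=0$. By symmetry, assume $x>0$ between them, with maximum $x_m$. The slope $S=dx/dz$ obeys

$$
S'=-\frac{\rho g}{f_z}\Big(S+\frac x\Lambda\Big)\ge-\frac{\rho g}{f_z}\Big(S+\frac{x_m}\Lambda\Big).
$$

It vanishes at the maximum, so $S\ge-x_m/\Lambda$ from there to the next zero. The return to the axis thus takes a height of at least $\Lambda$, and $N\Lambda\le H$. ∎

**Proposition 4.** *Assume $h/a>R/H$, and let $\Psi>0$. The set*

$$
\Sigma=\{(\rho,k)\in(0,\infty)^2:\ r_H=R,\ \varphi_H\le\Psi\}
$$

*is bounded, and $\rho$ is bounded away from zero on it.*

*Proof.* Take a point of $\Sigma$. Let $I$ be the maximal interval ending at $L$ on which $R/2\le r\le2R$. Then

$$
J:=\int_In\,ds\ge\int_I|q_r|\,ds\ge \frac R2,\qquad \int_Iq_\varphi\,ds=\int_Ir\,d\varphi\le2R\Psi .
$$

Since $n+q_\varphi\ge1$, we get $|I|\le J+2R\Psi\le(1+4\Psi)J$. Hölder's inequality yields

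$$
\int_In^3\,ds\ge \frac{J^3}{|I|^2}\ge\frac{R}{2(1+4\Psi)^2}.
$$

By (4) and (5),

$$
R(T_0+\rho gH)\ge M(L)\ge\frac{k\omega^2(R/2)^4}{(1+4\Psi)^2}.
$$

Thus $k\le C(1+\rho)$ on $\Sigma$ for some constant $C$. Proposition 3(b) now bounds $\rho$, and hence $k$.

Next, suppose that points $(\rho_j,k_j)\in\Sigma$ tend to $(0,k)$, and consider the massless limiting solution. If $k=0$, it is a straight line. If $k>0$, then

$$
f_r'=-\beta q_r+Tq_\varphi^2/r,\qquad f_z'=-\beta q_z,
$$

so $(f_r/f_z)'=Tq_\varphi^2/(rf_z)\ge0$. In both cases $dr/dz\ge h/a>R/H$. The limit cannot have $r=R$ at $z=H$, so $L_j\to\infty$.

It follows that the limit satisfies $z\le H$ for all $s$, which forces $k>0$. It also satisfies $\varphi\le\Psi$ for all $s$. For $s\ge1$ we have $r\ge r_1:=r(1)>0$, and (4) gives

$$
q_\varphi'=\frac{k\omega^2r^2n^3}{T_0}-\frac{q_\varphi q_r}{r}\ \ge\ \frac{k\omega^2r_1^2}{T_0}(1-q_\varphi^2)^{3/2}-\frac{q_\varphi}{r_1}.
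$$

The right side is positive when $q_\varphi$ is small, and $q_\varphi(1)>0$. Hence $q_\varphi\ge\varepsilon>0$ on $[1,\infty)$. Since $r\le s$, we obtain $\varphi'\ge\varepsilon/s$, contradicting $\varphi\le\Psi$. ∎

These estimates let us prescribe the radius and the winding together.

**Proposition 5.** *Assume $h/a>R/H$. Let $\Psi>0$ differ from $N\pi$ for every integer $N\le H/\Lambda$. Then some $(\rho,k)\in(0,\infty)^2$ gives $r_H=R$ and $\varphi_H=\Psi$.*

*Proof.* We seek a zero of the continuous function

$$
Z(\rho,k)=(r_H-R)+i(\varphi_H-\Psi).
$$

Note that $Z\in-i[0,\infty)$ exactly on $\Sigma$. By Proposition 3(a), there is $\varepsilon>0$ such that $Z$ lies in the open fourth quadrant whenever $\rho,k<\varepsilon$. Choose a rectangle $[\rho_-,\rho_+]\times[k_-,k_+]$ in $(0,\infty)^2$ in the following order.

1. By Proposition 4, take $\rho_-<\varepsilon$ and $k_+$ so that the lines $\rho=\rho_-$ and $k=k_+$ miss $\Sigma$.
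2. By Proposition 3(b), take $\rho_+>\rho_-$ so that $\operatorname{Re}Z(\rho_+,k)<0$ for all $k\le k_+$.
3. Take $k_-<\min(\varepsilon,k_+)$ so that $Z(\rho,k_-)\notin[0,\infty)$ for all $\rho\in[\rho_-,\rho_+]$.

The last choice is possible. Otherwise, compactness would give a sequence as in Proposition 3(c) with $\varphi_H=\Psi$, against the assumption on $\Psi$.

Two boundary paths lead from $(\rho_-,k_-)$ to $(\rho_+,k_+)$. Along the bottom and right sides, $Z$ avoids $[0,\infty)$, so it has a continuous argument in $(0,2\pi)$. Along the left and top sides, $Z$ avoids $-i[0,\infty)$, so it has a continuous argument in $(-\pi/2,3\pi/2)$.

These arguments agree at $(\rho_+,k_+)$, where $\operatorname{Re}Z<0$. They differ by $2\pi$ at $(\rho_-,k_-)$, where $Z$ is in the fourth quadrant. Thus $Z$ has winding number $\pm1$ on the boundary, and it vanishes inside the rectangle. ∎

We can now assemble the two cables.

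**Theorem 1.** *Let $W,R,\omega,H>0$, and let the main cable have any type $(\rho_1,k_1)\in(0,\infty)^2$. There exist a type $(\rho_2,k_2)\in(0,\infty)^2$, lengths $L_1,L_2$, and two rigidly rotating solutions of (1) with positive tension, such that both cables join the fixed hook to the carrier (2) and*

$$
\mathbf f_1(0,t)+\mathbf f_2(0,t)=W\mathbf e_3\qquad\text{for all }t .
$$

*In particular, one carrier with constant speed, altitude and turn rate solves Problem 1.*

*Proof.* For the main cable, $r_H$ is continuous in $(h,a)$ and vanishes at $h=0$. Hence there is $h_0>0$ such that $r_H<R$ whenever $h\le h_0$ and $W/2\le a\le W$.

Choose $a_1\in[W/2,W)$ with $a_2:=W-a_1<h_0H/R$. By Proposition 2 and the intermediate value theorem, some $h>h_0$ makes the main cable with initial force $(h,a_1)$ reach $r_H=R$. Let $\Phi$ be its winding.

Put $\Psi=\Phi+\pi$. If this is one of the finitely many values excluded in Proposition 5, increase it by a multiple of $2\pi$ until it is not. Since $h/a_2>R/H$, Proposition 5 provides a cable with initial force $(h,a_2)$ that ends at $(Re^{i\Psi},H)$.

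Rotate this cable by $\pi$ about the vertical axis. Its initial force becomes $(-h,a_2)$, and its endpoint becomes $(Re^{i\Phi},H)$, which is the endpoint of the main cable. The initial forces add up to $(0,W)$. Rotating both cables by $-\Phi$ gives (2). ∎

*Remark 1.* By Fact 2, two is the least number of cables. The force on the carrier is constant in the rotating frame, so the aircraft needs constant lift, thrust and bank. Because the rig rotates as a whole, no twist accumulates between the cables.

### C. Stability and tracking with an explicit rig

Theorem 1 does not address stability. We study that question on a finite-dimensional rig, in which the mass and drag of the second cable are concentrated in two beads. Assume $H>6\Lambda/5$, and define

$$
c=\frac{2mg}{5H-6\Lambda},\qquad \mu=\frac{3c}{\omega^2},\qquad k_b=\frac{c}{\omega^2R}. \tag{6}
$$

The main cable is massless and elastic, as in the simulations of [1]. It has any stiffness $K>2c$ and rest length $L_0=(1-2c/K)\sqrt{R^2+H^2}$. Its force law

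$$
\mathbf F(\mathbf d)=K(1-L_0/|\mathbf d|)\,\mathbf d
$$

is a diffeomorphism from $\{|\mathbf d|>L_0\}$ onto $\mathbb R^3\setminus\{0\}$.

The second cable runs from the hook through the two beads to the carrier. Its three segments are springs of zero rest length and stiffnesses $2c,c,2c$. They idealize cords paid out from spring-loaded reels. Each bead has mass $\mu$ and quadratic drag coefficient $k_b$. The rest of the rig has no mass or drag.

The load is now a point mass at the hook position $\mathbf p_L$, and the carrier's acceleration $\mathbf u$ is the input. Let $\mathbf w_j(t)$ be the wind at bead $j$, and let $\mathbf f_w(t)$ be the aerodynamic force on the load, treated as an external signal. The dynamics are

$$
\begin{aligned}
m\ddot{\mathbf p}_L&=\mathbf F(\mathbf p_R-\mathbf p_L)+2c(\mathbf p_1-\mathbf p_L)-mg\mathbf e_3+\mathbf f_w,\\
\mu\ddot{\mathbf p}_1&=c(2\mathbf p_L-3\mathbf p_1+\mathbf p_2)-\mu g\mathbf e_3-k_b|\dot{\mathbf p}_1-\mathbf w_1|(\dot{\mathbf p}_1-\mathbf w_1),\\
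\mu\ddot{\mathbf p}_2&=c(\mathbf p_1-3\mathbf p_2+2\mathbf p_R)-\mu g\mathbf e_3-k_b|\dot{\mathbf p}_2-\mathbf w_2|(\dot{\mathbf p}_2-\mathbf w_2),\\
\ddot{\mathbf p}_R&=\mathbf u .
\end{aligned}\tag{7}
$$

On the circle (2), $\mathbf F(\mathbf p_R)=2c\,\mathbf p_R$. Substitution shows that, without wind, (7) admits the *nominal motion* given by (2) and

$$
\mathbf p_L=0,\qquad \mathbf p_1=\Big(-Re^{i\omega t},\frac{H-6\Lambda}4\Big),\qquad \mathbf p_2=\Big(-iRe^{i\omega t},\frac{3H-6\Lambda}4\Big). \tag{8}
$$

Seen from above, the beads follow the carrier on its own circle, half a turn and a quarter of a turn behind it. Both are above the hook if $H>6\Lambda$.

In still air, the requirement $\mathbf p_L\equiv0$ forces

$$
\mathbf p_R=\mathbf F^{-1}(mg\mathbf e_3-2c\,\mathbf p_1). \tag{9}
$$

Inserting (9) in the bead equations gives an autonomous system of dimension 12, the *zero dynamics* [16]. The motion (8) is a periodic orbit $\Gamma$ of this system.

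**Proposition 6.** *For all $m,R,\omega>0$, $H>6\Lambda/5$ and $K>2c$, the orbit $\Gamma$ is locally exponentially orbitally stable.*

*Proof.* Use $1/\omega$ and $R$ as units of time and length, and put $\delta=1/3$. Up to constant vertical terms, the zero dynamics are

$$
\ddot{\mathbf p}_1+\mathbf p_1+\delta|\dot{\mathbf p}_1|\dot{\mathbf p}_1=\delta\mathbf p_2,\qquad
\ddot{\mathbf p}_2+\mathbf p_2+\delta|\dot{\mathbf p}_2|\dot{\mathbf p}_2=\delta(\mathbf p_1+2\mathbf p_R).
$$

*Step 1: linearization.* The nominal direction of the main cable is $\mathbf q=(e^{it}\sin\theta,\cos\theta)$, with $\tan\theta=R/H$. Differentiating (9) gives

$$
\Delta(\mathbf p_1+2\mathbf p_R)=-\Delta\mathbf p_1+\gamma(\mathbf q\cdot\Delta\mathbf p_1)\mathbf q,\qquad \gamma=2(1-2c/K)\in(0,2).
$$

Write $\Delta\mathbf p_1=-(e^{it}\alpha_1,\zeta_1)$ and $\Delta\mathbf p_2=-(ie^{it}\alpha_2,\zeta_2)$, with $\alpha_j\in\mathbb C$ and $\zeta_j\in\mathbb R$. The variational equations then have constant coefficients:

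$$
\begin{aligned}
\mathcal L\alpha_1&=i\delta\alpha_2,&\qquad \mathcal L\alpha_2&=i\delta(\alpha_1-\chi\sin\theta),\\
D\zeta_1&=\delta\zeta_2,& D\zeta_2&=-\delta(\zeta_1-\chi\cos\theta),
\end{aligned}
$$

where

$$
\chi=\gamma(\sin\theta\operatorname{Re}\alpha_1+\zeta_1\cos\theta). \tag{10}
$$

With $\sigma=d/dt$, the operators are $D=\sigma^2+\delta\sigma+1$ and, acting on real and imaginary parts,

$$
\mathcal L=\begin{bmatrix}\sigma^2+\delta\sigma&-2\sigma-\delta\\ 2\sigma+2\delta&\sigma^2+2\delta\sigma\end{bmatrix}.
$$

*Step 2: characteristic polynomial.* First regard $\chi$ as an input. The variables $\alpha_\pm=\alpha_1\pm\alpha_2$ satisfy $(\mathcal L\mp i\delta)\alpha_\pm=\mp i\delta\chi\sin\theta$. As real $2\times2$ matrices, $\mathcal L-i\delta$ and $\mathcal L+i\delta$ have determinants $\sigma P_+$ and $(\sigma+\delta)P_-$, where

$$
P_+=\sigma^3+\sigma^2+\tfrac{38}9\sigma+\tfrac23,\qquad P_-=\sigma^3+\tfrac23\sigma^2+4\sigma+2 .
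$$

Both cubics are Hurwitz by Routh's criterion. The vertical equations have determinant

$$
P_z=D^2+\delta^2=(\sigma^2+1)\big((\sigma+\delta)^2+1\big).
$$

Cramer's rule gives $\operatorname{Re}\alpha_\pm=\mp2\delta\chi\sin\theta/P_\pm$ and $\zeta_1=\delta^2\chi\cos\theta/P_z$. After closing the scalar loop (10), the characteristic polynomial is therefore $\sigma(\sigma+\delta)Q_\gamma$, where

$$
Q_\gamma=P_+P_-P_z\,(1-\gamma\mathcal G),\qquad
\mathcal G=\sin^2\theta\,\Big(\frac\delta{P_-}-\frac\delta{P_+}\Big)+\cos^2\theta\,\frac{\delta^2}{P_z}.
$$

The polynomial $Q_\gamma$ is monic of degree 10.

*Step 3: no imaginary roots for $0<\gamma\le2$.* At $\sigma=\pm i$ we have $Q_\gamma=-\gamma\delta^2\cos^2\theta\,P_+P_-\ne0$. At $\sigma=i\nu$ with $y=\nu^2\ne1$, we use a multiplier of Popov type [17] and set

$$
\Pi(F)=\operatorname{Re}\big[(1-i\nu/6)F(i\nu)\big].
$$

For a polynomial $P$ evaluated at $i\nu$, $\Pi(1/P)=(\operatorname{Re}P-\tfrac\nu6\operatorname{Im}P)/|P|^2$. We bound the three terms of $\mathcal G$.

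First,

$$
\Pi(\delta/P_-)=\frac{(y-2)(y-6)}{18|P_-|^2}\le\frac16,
$$

because $(y-2)(y-6)\le\frac43(y-3)^2=3(\operatorname{Re}P_-)^2$.

Second, $\Pi(-\delta/P_+)<1/3$. This inequality is equivalent to

$$
\tfrac{21}2y^2-\tfrac{82}3y+10+\tfrac19y(38-9y)^2>0 .
$$

For $y\ge3$, the first two terms have a positive sum. For $0\le y\le3$, the last term is at least $13y$, and $\frac{21}2y^2-\frac{43}3y+10$ has negative discriminant.

Third,

$$
\Pi(\delta^2/P_z)=\frac{\delta^2(1+\delta^2)}{(1-y-\delta^2)^2+4\delta^2}\le\frac5{18}.
$$

Together these give $\Pi(\mathcal G)<1/2$. A root at $i\nu$ would require $\mathcal G(i\nu)=1/\gamma$, and hence $\Pi(\mathcal G)=1/\gamma\ge1/2$.

*Step 4: continuation.* The roots of $Q_0$ lie in the open left half-plane, except for the simple roots $\pm i$. For small $\gamma>0$, the root $i$ moves to

$$
i+\gamma\delta^2\cos^2\theta/P_z'(i)+O(\gamma^2),\qquad P_z'(i)=-4\delta+2i\delta^2 .
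$$

Its real part is negative, as is that of its conjugate. So $Q_\gamma$ is Hurwitz for small $\gamma>0$, and by Step 3 for all $\gamma\in(0,2]$.

Thus $\Gamma$ has one Floquet multiplier equal to 1 and eleven inside the unit circle. By the Andronov–Witt theorem, a periodic orbit of a smooth autonomous system with this property is locally exponentially orbitally stable [18]. ∎

Near $\Gamma$, a controller that only keeps the load still therefore makes the carrier circle. To use this, let $\mathbf p_d(t)$ be a desired load trajectory and $\tilde{\mathbf p}=\mathbf p_L-\mathbf p_d$. Differentiating the first equation of (7) twice gives $m\mathbf p_L^{(4)}=(\mathrm d\mathbf F)\mathbf u$ plus terms determined by the state and the wind signals. The Jacobian $\mathrm d\mathbf F$ is invertible while the main cable is taut. Standard input–output linearization [16] then defines a unique feedback $\mathbf u$ for which

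$$
(d/dt+\omega)^4\,\tilde{\mathbf p}=0. \tag{11}
$$

It uses the full state, the reference, $\mathbf w_1$, and $\mathbf f_w$ with two derivatives.

**Theorem 2.** *Let $m,R,\omega>0$, $H>6\Lambda/5$ and $K>2c$, and apply the feedback (11) to the system (6)–(7). For every $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that:*

- *$\mathbf p_d$ is $C^4$, and its derivatives of orders 1 to 4 are bounded by $\eta$;*
- *$\mathbf w_1,\mathbf w_2,\mathbf f_w,\dot{\mathbf f}_w,\ddot{\mathbf f}_w$ are continuous and bounded by $\eta$;*
- *the initial state is within $\eta$ of a state of the nominal motion translated by $\mathbf p_d(0)$.*

*Then the solution exists for all $t\ge0$, and the main cable stays taut. The error $\tilde{\mathbf p}$ decays exponentially, and is identically zero if it vanishes at $t=0$ together with three derivatives. At every time, $(\mathbf p_R-\mathbf p_d,\dot{\mathbf p}_R,\ddot{\mathbf p}_R)$ is within $\varepsilon$ of the position, velocity and acceleration of (2) at some phase. In particular,*

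$$
\big|\,|\dot{\mathbf p}_R(t)|-\omega R\,\big|\le\varepsilon\qquad\text{for all }t\ge0 .
$$

*Proof.* Let $Y$ collect the bead positions and velocities relative to the load. The first equation of (7) can be written

$$
\mathbf p_R-\mathbf p_L=\mathbf F^{-1}\big(m\ddot{\mathbf p}_L+mg\mathbf e_3-2c(\mathbf p_1-\mathbf p_L)-\mathbf f_w\big). \tag{12}
$$

Near the nominal motion, we can therefore use $Y$, $\tilde{\mathbf p}$ and its first three derivatives as coordinates. The error coordinates are initially $O(\eta)$. By (11), they remain $O(\eta)$ and behave as claimed for as long as the solution exists.

Inserting (12) in the bead equations gives

$$
\dot Y=\mathcal F(Y,U),\qquad U=(\dot{\mathbf p}_L,\ddot{\mathbf p}_L,\mathbf f_w,\mathbf w_1,\mathbf w_2)=O(\eta).
$$

The field $\mathcal F$ is smooth near $\Gamma\times\{0\}$, and $\mathcal F(\cdot,0)$ is the zero dynamics.

By Proposition 6, there is $\tau>0$ such that the time-$\tau$ flow of $\mathcal F(\cdot,0)$ at least halves the distance to $\Gamma$ in a neighborhood of $\Gamma$. Put $d_j=\operatorname{dist}(Y(j\tau),\Gamma)$. For small $d_j$ and $\eta$, Gronwall's inequality gives

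$$
d_{j+1}\le\tfrac12d_j+C\eta,\qquad \sup_{j\tau\le t\le(j+1)\tau}\operatorname{dist}(Y(t),\Gamma)\le C(d_j+\eta),
$$

with $C$ independent of $j$. By induction, for small $\eta$ the solution is global and $\operatorname{dist}(Y,\Gamma)=O(\eta)$ uniformly in time. The argument of $\mathbf F^{-1}$ in (12) stays away from zero, so the main cable stays taut.

Finally, (12) and its first two derivatives express $(\mathbf p_R-\mathbf p_d,\dot{\mathbf p}_R,\ddot{\mathbf p}_R)$ as a smooth function of $Y$ and of quantities that are $O(\eta)$. When $Y\in\Gamma$ and those quantities vanish, this function takes the values of (2). The last claim follows for small $\eta$. ∎

*Remark 2.* Only the derivatives of $\mathbf p_d$ are restricted. The load can be carried over any distance, and stopped anywhere, if this is done slowly enough.

When the circle is narrow relative to the height, holding the load requires no measurement of it.

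**Proposition 7.** *Fix $H/\Lambda>6/5$ and $K/c>2$. Let the carrier follow (2) in still air. If $R/H$ is small enough, the motion (8) of the load and the beads is locally exponentially stable.*

*Proof.* Linearize the first three equations of (7) about (8), use $1/\omega$ as the time unit, and divide by $c$. This gives a $2\pi$-periodic system

$$
\mathsf M\ddot\xi+\mathsf D(t)\dot\xi+\mathsf S(t)\xi=0 .
$$

The three masses are $(5H-6\Lambda)/(2\Lambda)$, $3$ and $3$. The damping block of each bead is $I+\mathbf t\mathbf t^\top$, where $\mathbf t$ is its nominal unit velocity. The ratio $R/H$ enters only through the stiffness $2I+(K/c-2)\mathbf q\mathbf q^\top$ of the main cable.

In the limit $R/H=0$, we have $\mathbf q=\mathbf e_3$, and $\mathsf S$ is constant and positive definite. The energy $\frac12(\dot\xi^\top\mathsf M\dot\xi+\xi^\top\mathsf S\xi)$ then strictly decreases over a period, unless both bead perturbations are constant on that period. In that case the first bead's equation makes the load perturbation constant too, so $\mathsf S\xi=0$ and $\xi=0$.

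The monodromy matrix is therefore a strict contraction in the energy norm. By continuity, it remains one for small $R/H$. Stability of the nonlinear motion follows by linearization. ∎

## IV. Numerical Example

The following values come from evaluating (6) and (8); they are not simulation results. Take a 10 kg load and a carrier flying at 20 m/s, with $R=40$ m and $H=400$ m. Then $\omega=0.5$ rad/s and $\Lambda\approx39.2$ m.

| Quantity | Value |
|---|---|
| Spring constant $c$ | 0.111 N/m |
| Mass of each bead | 1.33 kg |
| Drag on each bead | 4.4 N |
| Bead heights above the load | 41 m and 241 m |
| Tension in the main cable | 89 N |
| Total power dissipated by the beads | 178 W |

For comparison, consider a drag-free load at the same depth on one ideal cable. In steady rotation it orbits with radius $R\Lambda/(H-\Lambda)\approx4.4$ m, at about 2.2 m/s. With the rig, its speed is zero.

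In general, the two beads weigh a fraction $12\Lambda/(5H-6\Lambda)$ of the load and dissipate the power $4mg\omega R^2/(5H-6\Lambda)$. For a given turn, both decrease like $1/H$.

## V. Conclusions and Future Work

For a load on a hook in still air, one non-stopping carrier is enough once cable mass and cross-flow drag are taken into account. Two taut cables are necessary, and two suitably chosen cables are sufficient for every load and every level circle above it. On an explicit spring-and-bead rig with $H>6\Lambda/5$, the circle is a stable limit cycle of the zero dynamics. One carrier can then move and stop the load along slow trajectories, in weak known wind, without stopping itself.

Theorem 1 gives no bound on the mass of the second cable, and the stability of its continuous solutions remains open. The stability results are local and concern the idealized rig (7). Further questions are the lightest second cable, the effects of skin friction, strong wind and aircraft actuator limits, and the transition from cruise to the holding circle.
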